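\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Minimax Switching Beamformer for\\ Strong Non-Stationary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive beamformer is most useful when the interference is far stronger than whatever survives nulling. Regret bounds for switching beamformers are weakest in this regime, because their logarithmic terms are multiplied by the largest possible output power $A$. This paper determines how the regret depends instead on the peak output $\sigma$ of the piecewise-constant oracle. The Anchored Switching Beamformer (ASB) is introduced, which updates all states of a linear transition diagram jointly while penalizing the motion of their blend. For $n$ snapshots, $k$ switches and $d\ge2$ adaptive degrees of freedom, the minimax regret is shown to be asymptotic to $[(k+1)d\sigma^2+2k\sigma\max\{\sigma,\sqrt A-\sigma\}]\ln(n/k)$. A mixture of ASBs attains this value without knowing $n$, $k$ or $\sigma$. Under strong interference, the logarithmic price of a switch is therefore twice the geometric mean of $A$ and the residual power, and no causal beamformer can pay less. Finite-length bounds that match up to absolute constants are also proved.
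\end{abstract}

\begin{IEEEkeywords}
Adaptive beamforming, non-stationary environments, sequential prediction, transition diagrams, minimax regret.
\end{IEEEkeywords}

\section{Introduction}
A minimum power distortionless response beamformer passes the look direction unchanged and spends its remaining $d$ degrees of freedom on reducing output power \cite{capon}. Its weight norm is commonly limited to protect the white noise gain \cite{cox}. When interferers come and go, the weights must be relearned at unknown times. Performance can then be measured without a statistical model by the regret: the output energy over $n$ snapshots in excess of that of an oracle which sees the whole record and changes its weights $k$ times.

Mittal, Corey, Buck and Singer \cite{usb} took this view in their universal switching beamformer (USB), which mixes restarted beamformers over the transition diagram of Willems \cite{willems}. Let $A=A_xA_w$ be the product of the bounds on the squared snapshot norm and the squared weight norm. Their regret bound is
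\begin{equation}\label{eq:usb}
A(3k+1)\ln(n/k)+2A(k+1)\ln(D+1)+O(k),
\end{equation}
where $D$ is the largest rank in a bank of dominant mode rejection beamformers. Within a segment, the derivation compares with the members of that bank, so \eqref{eq:usb} leaves out the cost of learning the weights. Against weights fitted in hindsight, the switching least squares method of Kozat and Singer \cite{kozat} and the methods for exp-concave losses \cite{hak,hs} give regret of order $Akd\ln n$. Recent work treats drifting and recurring comparators and the dependence on dimension \cite{zzs,li,assos}. It rests on the same worst-case curvature constant, which here is of order $1/A$.

The factor $A$ describes the interference before it is nulled. The peak output power $\sigma^2$ of the oracle may be smaller by several orders of magnitude, and three earlier results exploit such a gap. Moroshko and Crammer \cite{wemm} scale the logarithmic regret of online regression by the largest loss of the comparator, but that comparator does not switch. First-order tracking \cite{hw} allows switches, but its tuned regret is of order $k(A+\sigma\sqrt{An/k})$, which is not logarithmic. Gafni, Iyengar and Zeevi \cite{gafni} obtain $O(Ak+\sigma^2k\ln n)$ for a piecewise-constant mean in independent sub-Gaussian noise of level $\sigma$. Their result suggests that $A$ might simply be replaced by $\sigma^2$ in front of the logarithm.

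It is shown here that this replacement is possible for the cost of learning and impossible for the cost of switching. For $d\ge2$, the minimax regret is asymptotic to
\begin{equation}\label{eq:law}
\big[(k+1)\,d\,\sigma^2+k\,\Gamma(\sigma)\big]\ln\frac nk,
\qquad
\Gamma(\sigma)\triangleq2\sigma\max\{\sigma,\sqrt A-\sigma\}.
\end{equation}
At $\sigma=\sqrt A$ this is the count familiar from universal coding \cite{merhav,sm}, with one unit per parameter and two per switch. Below $\sigma=\sqrt A/2$ a different mechanism, driven by intermittent interference, sets the price of a switch. If $\sigma^2$ is $40$~dB below $A$, the coefficient $3A$ per switch in \eqref{eq:usb} becomes less than $0.02A$, and the learning coefficient $Ad$ becomes $10^{-4}Ad$.

The anchored switching beamformer (ASB) is presented to attain \eqref{eq:law}. It borrows quadratic surrogate losses from \cite{hak,metagrad}, the use of a spare negative quadratic term from \cite{variance}, and slowly decaying segment-length priors from Shamir and Merhav \cite{sm}. Adding a second regularizer for stability is also a known device \cite{bcl}. The new step is to apply that regularizer to the blend of all states inside one joint update. The states can then be reweighted at rate about $1/\Gamma(\sigma)$, while the large outputs that follow a change cost only $O(A)$ in total. Theorem~\ref{thm:upper} gives the resulting bound for every bounded sequence. Theorems~\ref{thm:exact} and~\ref{thm:finite} show that it is optimal.

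\section{Signal Model}
As in \cite{usb}, the sensor taps are stacked into a snapshot $\bx[t]\in\mathbb R^N$, and a steering vector $\bnu$ is given. The only assumption on the data is $\|\bx[t]\|^2\le A_x$. The admissible weights form the set
\[
\W=\{\bw:\ \bnu^T\bw=1,\ \|\bw\|^2\le A_w\}.
\]
Write $d=N-1\ge1$, $A=A_xA_w$ and $\rho=A_w\|\bnu\|^2\ge1$. The number $\rho$ is the permitted loss of white noise gain, so $\rho=2$ corresponds to $3$~dB. A causal beamformer selects $\wb[t]\in\W$ from $\bx[1],\dots,\bx[t-1]$ and outputs $z[t]=\wb[t]^T\bx[t]$.

An oracle with $k\ge1$ switches divides $\{1,\dots,n\}$ into consecutive segments of lengths $n_1,\dots,n_{k+1}\ge1$. It uses a vector $\bu_i\in\W$ on segment $i$, where its output is $y[t]=\bu_i^T\bx[t]$. Consecutive vectors may coincide. The regret is
\[
R=\sum_{t=1}^n\big(z[t]^2-y[t]^2\big).
\]
For $0<\sigma\le\sqrt A$, the minimax regret $V(n,k,\sigma)$ is the infimum over causal beamformers of the supremum of $R$ over all data and all oracles with $\max_t|y[t]|\le\sigma$. The choice $\sigma=\sqrt A$ leaves the oracle unrestricted.

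Let $\bb[t]$ be the projection of $\bx[t]$ onto $\bnu^\perp$, and let $\bS_i$ be the sum of $\bb[t]\bb[t]^T$ over segment $i$. The mean segment length is $m=n/(k+1)$, and $\|\bv\|_{\bM}^2=\bv^T\bM\bv$.

Theorems and the corollary are stated in physical units. Everywhere else, snapshots are divided by $\sqrt{A_x}$, weights are divided by $\sqrt{A_w}$, and $\bnu$ is multiplied by $\sqrt{A_w}$. Thus $A_x=A_w=1$, $\|\bnu\|^2=\rho$, and all outputs lie in $[-1,1]$. The function $\Gamma$ is increasing on $[0,1]$ and is at most $2$.

\section{Anchored Switching Beamformer}
The recursion is described first, and its regret bound is then derived one snapshot at a time.

\subsection{Constructing the Sequential Update}
Fix a level $\sigma\in(0,1]$ and a tolerance $\eps\in(0,1/2]$. Both are removed in Section~\ref{sec:free}. Set
\[
\theta=1-\eps,\qquad \zeta=\frac{\sigma}{\theta},\qquad
\tau=\frac{\Gamma(\sigma)}{\theta^4},\qquad K=\frac{2}{\eps^3},\qquad
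\omega(y)=(|y|-\sigma)_+ .
\]
For $r=0,\dots,\lceil\log_2d\rceil$, define loading factors $\Lambda_r=5\eps^{-4}2^r$ and probabilities $\mu_r\propto2^{-r}$. Note that $\mu_r\ge2^{-r-1}$.

\subsubsection{States}
A state $a=(s,r)$ consists of a starting time and a loading index. It carries a probability $p_a>0$, a vector $\bw_a\in\W$ and a matrix $\bM_a$, which equals $\Lambda_r\bI$ at birth. The initial states $(1,r)$ have probabilities $\mu_r$ and the conventional weights $\bnu/\rho$. The array always applies the blend $\wb=\sum_ap_a\bw_a$.

\subsubsection{Measurement update}
Suppose that $\bx$ has produced the output $z=\wb^T\bx$. With time indices suppressed, define
\begin{align*}
\ell(y)&=-2z(z-y)+\theta(z-y)^2+K\omega(y)^2,\\
h_a&=\bb^T\bM_a^{-1}\bb,\qquad c_a=\theta^{-4}\sigma^2h_a,\\
f_a(\bv)&=\ell(\bv^T\bx)+c_a+\theta\|\bv-\bw_a\|_{\bM_a}^2 .
\end{align*}
The updated pairs $(p_a',\bw_a')$ minimize
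\begin{equation}\label{eq:F}
F=\sum_aq_af_a(\bv_a)+\tau\sum_aq_a\ln\frac{q_a}{p_a}
+K\Big\|\sum_aq_a\bv_a-\wb\Big\|^2
\end{equation}
over probability vectors $(q_a)$ and vectors $\bv_a\in\W$. The minimum $F^*$ exists by compactness. The last term is the anchor. Put $\bM_a'=\bM_a+\bb\bb^T$ and $\wb'=\sum_ap_a'\bw_a'$.

\subsubsection{Transition}
A state that has now processed $j$ snapshots releases the fraction
\[
\eta_j=1-\Big(\frac{j}{j+1}\Big)^{\eps}\ \ge\ \frac{\eps}{j+1}\ \ge\ \frac{\eps}{2j}
\]
of its probability. The released mass is divided among the new states $(t+1,r)$ in the proportions $\mu_r$. Every new state starts from the average of the vectors $\bw_a'$, weighted by the masses they released. Consequently the transition leaves the blend equal to $\wb'$.

\subsection{Deriving the Upper Bound}
\subsubsection{Following one state}
For $\bu\in\W$, define the potential
\[
\Phi_a(\bu)=\tau\ln\frac1{p_a}+\theta\|\bu-\bw_a\|_{\bM_a}^2+K\|\bu-\wb\|^2 .
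\]
Let $\Phi_a'(\bu)$ be the same expression in the primed quantities.

\begin{lemma}\label{lem:prox}
For every state $a$ and every $\bu\in\W$, one has $p_a'>0$ and
\[
F^*\le\ell(\bu^T\bx)+c_a+\Phi_a(\bu)-\Phi_a'(\bu).
\]
\end{lemma}
\begin{IEEEproof}
In the variables $(q_a,q_a\bv_a)$ the feasible set is convex. The first two terms of \eqref{eq:F} are convex in these variables, since $q_af_a(\bv_a)$ is the perspective of a convex function. The anchor is differentiable. A minimizer therefore remains a minimizer when the anchor is replaced by the linear term $\bxi^T\sum_aq_a\bv_a$, where $\bxi=2K(\wb'-\wb)$. The linearized problem has the solution
\begin{equation}\label{eq:gibbs}
p_a'\propto p_ae^{-\phi_a(\bxi)/\tau},\qquad
\phi_a(\bxi)=\min_{\bv\in\W}\{f_a(\bv)+\bxi^T\bv\},
\end{equation}
with $\bw_a'$ attaining the minimum. Its value equals $\phi_a(\bxi)+\tau\ln(p_a'/p_a)$ for every $a$. Hence
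\[
F^*=\phi_a(\bxi)+\tau\ln(p_a'/p_a)-\bxi^T\wb'+K\|\wb'-\wb\|^2 .
\]
On $\W$, the difference $\bv^T\bx-\bv^T\bb$ is constant, so $f_a(\bv)-\theta\|\bv\|_{\bM_a'}^2$ is convex. It follows that
\[
\phi_a(\bxi)\le f_a(\bu)+\bxi^T\bu-\theta\|\bu-\bw_a'\|_{\bM_a'}^2 .
\]
Substitute this bound and use the identity
$\bxi^T(\bu-\wb')+K\|\wb'-\wb\|^2=K\|\bu-\wb\|^2-K\|\bu-\wb'\|^2$.
\end{IEEEproof}

\subsubsection{Quiet and loud snapshots}
It remains to bound $F^*$ from below. The analysis in \cite{usb} uses concavity of $e^{-y^2/2}$ over the whole output range. Here a tangent inequality is needed only at points $|z|\le\zeta$, and this is where $\Gamma$ enters.

\begin{lemma}\label{lem:scalar}
Let $y,z\in[-1,1]$, $|z|\le\zeta$ and $e=z-y$. Then $1+2ze/\tau>0$ and
\[
2ze-\tau\ln(1+2ze/\tau)\le\theta^2e^2+\eps^{-3}\omega(y)^2 .
\]
\end{lemma}
\begin{IEEEproof}
By symmetry take $z\ge0$. Since $\theta z\le\sigma$,
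\[
-2ze\le2z(1-z)\le\Gamma(\theta z)/\theta\le\theta^3\tau .
\]
Thus $T\triangleq\min\{\tau,\tau+2ze\}\ge\eps\tau$. For $x>-1$ one has $x-\ln(1+x)\le x^2/(2\min\{1,1+x\})$. The left side of the claim is therefore at most $2z^2e^2/T$. Note also that $\theta^2\tau\ge2\zeta^2$.

If $y\le\zeta$, then $\theta^2T\ge2\zeta^2-2z(\zeta-z)\ge2z^2$, which gives the bound $\theta^2e^2$. If $y>\zeta$, then $|e|\le y$ and $\omega(y)\ge\eps y$. As $2z^2\le\tau$, this gives $2z^2e^2/T\le y^2/\eps\le\eps^{-3}\omega(y)^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:stable}
If $|z|\le\zeta$, then $F^*\ge0$. In all cases $F^*\ge-z^2/K$.
\end{lemma}
\begin{IEEEproof}
For the second claim, discard the relative entropy and the nonnegative terms of $f_a$. What remains is
\[
F^*\ge-2z(\wb-\wb')^T\bx+K\|\wb-\wb'\|^2\ge-z^2/K .
\]
For the first claim, fix $a$ and $\bv\in\W$. Write $y_a=\bw_a^T\bx$, $e_a=z-y_a$, $Q=\|\bv-\bw_a\|_{\bM_a}^2$ and $\Delta=(\bw_a-\bv)^T\bb$. Then $z-\bv^T\bx=e_a+\Delta$ and $\Delta^2\le h_aQ\le Q/\Lambda_0$. The following elementary inequalities hold:
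\begin{align*}
2z\Delta&\le z^2h_a/\theta^2+\theta^2Q\le c_a+\theta^2Q,\\
\theta(e_a+\Delta)^2&\ge\theta^2e_a^2-\Delta^2/\eps,\\
K\omega(\bv^T\bx)^2&\ge\eps^{-3}\omega(y_a)^2-K\Delta^2 .
\end{align*}
The unused part of $\theta Q$ is $\theta\eps Q\ge\frac52\eps^{-3}\Delta^2\ge(K+1/\eps)\Delta^2$. Adding these inequalities and applying Lemma~\ref{lem:scalar} yields
\[
f_a(\bv)\ge-2ze_a+\theta^2e_a^2+\eps^{-3}\omega(y_a)^2\ge-\tau\ln(1+2ze_a/\tau).
\]
Because $\sum_ap_ae_a=0$, the positive numbers $\tilde p_a=p_a(1+2ze_a/\tau)$ sum to one. Hence $F\ge\tau\sum_aq_a\ln(q_a/\tilde p_a)\ge0$.
\end{IEEEproof}

Now let $y=\bu^T\bx$. If $|z|>\zeta$, then $\eps|z|\le|z|-\sigma\le|z-y|+\omega(y)$. Lemma~\ref{lem:stable} therefore gives, on every snapshot,
\[
F^*\ge-\eps(z-y)^2-\eps\,\omega(y)^2 .
\]
On the other hand, $-\ell(y)=z^2-y^2+\eps(z-y)^2-K\omega(y)^2$. The terms in $(z-y)^2$ cancel in Lemma~\ref{lem:prox}, leaving
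\begin{equation}\label{eq:step}
z^2-y^2\le c_a+\Phi_a(\bu)-\Phi_a'(\bu)+3\eps^{-3}\omega(y)^2 .
\end{equation}

\subsubsection{The cost of a path}
Fix an oracle and a number $\lambda\in[1,d]$, and put $r=\lceil\log_2\lambda\rceil$. On segment $i$, apply \eqref{eq:step} with $\bu=\bu_i$ and with the state of index $r$ born at the start of that segment. Three kinds of terms must be summed.

The quadratic parts of the potential telescope within a segment, since transitions change neither the blend nor the vectors and matrices of surviving states. They contribute at most $4\Lambda_r+4K$ per segment.

Next, $h_a\le1/\Lambda_0\le\eps$, so $h_a\le(1+h_a)\ln(1+h_a)\le\theta^{-1}\ln(1+h_a)$. Also $1+h_a=\det\bM_a'/\det\bM_a$ and $\Lambda_r\ge\lambda$. The terms $c_a$ on segment $i$ thus sum to at most $\theta^{-5}\sigma^2\ln\det(\bI+\bS_i/\lambda)$.

Finally, let $p_i^{\rm in}$ be the probability of the chosen state at birth, and $p_i^{\rm out}$ its probability after the last measurement update of segment $i$. The intervening transitions multiply its probability by $n_i^{-\eps}$. Moreover $p_1^{\rm in}=\mu_r$, $p_{i+1}^{\rm in}\ge\mu_r\eta_{n_i}p_i^{\rm out}$ and $p_{k+1}^{\rm out}\le1$. Consequently
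\begin{align*}
\sum_{t=1}^n\ln\frac{p_a'}{p_a}
&=\sum_{i=1}^{k+1}\Big(\ln\frac{p_i^{\rm out}}{p_i^{\rm in}}+\eps\ln n_i\Big)
\le\sum_{i=1}^{k}\ln\frac{2n_i}{\eps}+\eps\sum_{i=1}^{k+1}\ln n_i+(k+1)\ln\frac1{\mu_r}\\
&\le(1+2\eps)\,k\ln\frac nk+(k+1)\Big(\ln\frac2\eps+(r+1)\ln2\Big),
\end{align*}
where the last step uses concavity of the logarithm and $k+1\le2k$.

\subsubsection{The resulting bound}
One has $(1+2\eps)\tau\le\theta^{-6}\Gamma(\sigma)$ and $\tau\le32$. The constants charged to one segment total
\[
4\Lambda_r+4K+32\ln(2/\eps)+32(r+1)\ln2\le(20+4+4+2)\,2^r\eps^{-4}\le60\lambda\eps^{-4}.
\]
Restoring units completes the proof of the following theorem.

\begin{theorem}\label{thm:upper}
Let $0<\sigma\le\sqrt A$ and $0<\eps\le1/2$. For every $n$, every sequence with $\|\bx[t]\|^2\le A_x$, every oracle with $k\ge1$ switches and every $\lambda\in[1,d]$, the ASB satisfies
\begin{equation}\label{eq:main}
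\begin{split}
R\le{}&\frac1{(1-\eps)^6}\Big[k\,\Gamma(\sigma)\ln\frac nk
+\sigma^2\sum_{i=1}^{k+1}\ln\det\Big(\bI+\frac{\bS_i}{\lambda A_x}\Big)\Big]\\
&+\frac{60\lambda A(k+1)}{\eps^4}+\frac3{\eps^3}\sum_{t=1}^n\big(|y[t]|-\sigma\big)_+^2 .
\end{split}
\end{equation}
\end{theorem}

The oracle is not required to respect the level $\sigma$; the last sum vanishes when it does. Since $\bS_i$ has rank at most $d$ and trace at most $n_iA_x$, concavity gives
\begin{equation}\label{eq:det}
\sum_{i=1}^{k+1}\ln\det\Big(\bI+\frac{\bS_i}{\lambda A_x}\Big)\le(k+1)\,d\ln\Big(1+\frac m{\lambda d}\Big).
\end{equation}

\subsection{Removing the Tuning Parameters}\label{sec:free}
For integers $l\ge2$ and $j\ge0$, run an ASB with $\eps=1/l$ and level $\sigma_j=(1-\eps)^j$. Give it prior weight $1/[l(l-1)(j+1)(j+2)]$. Blend the copies in proportion to their prior weights times $\exp(-\frac12\,\text{past output energy})$. Since $e^{-z^2/2}$ is concave on $[-1,1]$, Jensen's inequality and telescoping show that the energy of this mixture exceeds that of copy $(l,j)$ by at most $4\ln(l(j+2))$.

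Given $\sigma$, choose $j$ with $\sigma\le\sigma_j<\sigma/\theta$. Then $j\le l\ln(1/\sigma)$. Passing from $\sigma$ to $\sigma_j$ multiplies $\sigma^2$ and $\Gamma(\sigma)$ by at most $\theta^{-2}$, and does not increase the last sum in \eqref{eq:main}. This proves the following statement.

\begin{corollary}\label{cor:free}
One causal beamformer, depending only on $\bnu$, $A_x$ and $A_w$, satisfies \eqref{eq:main} simultaneously for all $\sigma\in(0,\sqrt A]$ and all $\eps\in\{\frac12,\frac13,\dots\}$, with the exponent $6$ replaced by $8$ and with the single additional term $4A\ln\big(\eps^{-2}[1+\ln(\sqrt A/\sigma)]\big)$.
\end{corollary}

Mixing this beamformer with the USB in the same way costs $2A\ln2$ and retains the guarantees of both.

\subsection{Algorithmic Summary}
The states interact in \eqref{eq:F} only through $\bxi$. This vector maximizes the strongly concave function
\begin{equation}\label{eq:dual}
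-\tau\ln\sum_ap_ae^{-\phi_a(\bxi)/\tau}-\bxi^T\wb-\frac{\|\bxi\|^2}{4K}.
\end{equation}
Indeed, \eqref{eq:dual} never exceeds $F^*$, because $K\|\bv\|^2\ge\bxi^T\bv-\|\bxi\|^2/(4K)$, and equality holds at the vector used in Lemma~\ref{lem:prox}. One evaluation requires a convex program in $d$ variables for each of the $O(t\log N)$ states. The mixture of Corollary~\ref{cor:free} is countable; a finite truncation keeps the guarantee for the levels and tolerances it covers.

\begin{algorithm}[ht]
\caption{Anchored Switching Beamformer}
\KwIn{normalized snapshots, steering vector $\bnu$, level $\sigma$, tolerance $\eps$}
Create the states $(1,r)$ with $p=\mu_r$, $\bw=\bnu/\rho$ and $\bM=\Lambda_r\bI$\;
\For{$t=1,2,\dots$}{
Form $\wb=\sum_ap_a\bw_a$, receive $\bx[t]$, and output $z[t]=\wb^T\bx[t]$\;
Maximize \eqref{eq:dual}, and update every $p_a$ and $\bw_a$ by \eqref{eq:gibbs}\;
Add $\bb[t]\bb[t]^T$ to every $\bM_a$\;
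Release the fraction $\eta_{t-s+1}$ of each state $(s,r)$ and create the states born at $t+1$\;
}
\end{algorithm}

\section{Worst-Case Environments}
Lower bounds are obtained from random environments in which every realization comes with an oracle of level $\sigma$. The least expected regret in such an environment is a lower bound on $V$. Random parameters are used as in \cite{vovk}, and the separate accounting for parameters and switching times follows \cite{merhav}. Throughout, $\rho\ge2$, and unused time slots are filled with zero snapshots.

\subsection{The Cost of Learning One Weight}
Let $v$ have density $\delta^{-1}\cos^2(\pi(v-v_0)/(2\delta))$ on $|v-v_0|\le\delta$. Given $v$, draw $h$ independent snapshots from two fixed values, with positive probabilities that are smooth in $v$ and have Fisher information at most $J$. The van Trees inequality \cite{gill} states that any estimate of $v$ from $i$ such snapshots, and from data independent of them and of $v$, has mean squared error at least $1/(iJ+\pi^2/\delta^2)$.

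Suppose that, given $v$, the mean output power of any $\bw$ exceeds that of the oracle by at least $H(\hat v(\bw)-v)^2$, for a fixed function $\hat v$. Summing over $i=0,\dots,h-1$ and comparing with an integral shows that the expected regret on these snapshots is at least
\begin{equation}\label{eq:vt}
\frac HJ\ln\Big(1+\frac{hJ\delta^2}{\pi^2}\Big).
\end{equation}

\subsection{Long Segments with Intermittent Interference}
\begin{theorem}\label{thm:exact}
Fix $d\ge2$, $\rho\ge2$, $A$ and $\sigma\in(0,\sqrt A]$. As $n/k\to\infty$, uniformly in $k\ge1$,
\[
V(n,k,\sigma)=(1+o(1))\Big[(k+1)\,d\,\sigma^2+2k\sigma\max\{\sigma,\sqrt A-\sigma\}\Big]\ln\frac nk .
\]
The beamformer of Corollary~\ref{cor:free} attains this value for every $\sigma$.
\end{theorem}

The upper bound follows from Corollary~\ref{cor:free} and \eqref{eq:det} with $\lambda=1$, by letting $n/k\to\infty$ and then $\eps\to0$. The rest of this subsection proves the lower bound.

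\subsubsection{The source}
Let $\gamma>0$ be small, $\|\bff\|\le1$ and $0<v\le1$. The source $\mathcal S(\bff,v)$ emits independent snapshots. Each is the \emph{burst} $\bff$ with probability $q$, and otherwise the \emph{background} $\gamma\bnu-\gamma^2\bff$, where
\[
\frac q{1-q}=\gamma^3\Big(\frac1v-\gamma\Big).
\]
A distortionless $\bw$ with $\hat v=\bw^T\bff$ has mean output power $q\hat v^2+(1-q)\gamma^2(1-\gamma\hat v)^2$. This quadratic is minimized at $\hat v=v$, and exceeds its minimum by at least $q(\hat v-v)^2$. The Fisher information about $v$ is $q(1-q)/[v(1-\gamma v)]^2$.

\subsubsection{The oracle weights}
Fix $0<s<\sigma$ and one of two designs:
\[
\text{(a)}\quad s'=1,\ \chi=0;\qquad\qquad
\text{(b)}\quad s<s'<\sigma,\ \chi=1/s'.
\]
Constants in $O(\gamma)$ below may depend on $s$ and $s'$.

The unit vectors in $\W$ are $\bnu/\rho+\bv$ with $\bv\perp\bnu$ and $\|\bv\|^2=1-1/\rho$. For $d\ge2$, their inner products fill $[2/\rho-1,1]$, which contains $[0,1]$. Choose two with inner product $s/s'$, and let $\bc_1,\bc_2,\dots$ alternate between them.

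For each of these two vectors $\bc$, the set $\{\bff:\|\bff\|<1,\ |\bc^T\bff-s|<\gamma\}$ is open and nonempty. It therefore contains $\bff_1,\dots,\bff_d$ whose projections form a basis of $\bnu^\perp$. The numbers $\bw^T\bff_j$ are affine coordinates on the distortionless hyperplane. The part of $\W$ within distance $\gamma$ of $\bc$ has nonempty relative interior, so it contains a cube in these coordinates. Draw $\bu_i$ from the cube belonging to $\bc_i$. All coordinates of all the $\bu_i$ are independent and have the cosine-squared density above.

Time is divided into $k+1$ blocks of length $\lfloor m\rfloor$. Block $i$ begins with a learning phase, which for $i\le k$ is followed by a waiting phase.

\subsubsection{The learning phase}
For each $j\le d$, emit $\lfloor m/(2d)\rfloor$ snapshots from $\mathcal S(\bff_j,\bu_i^T\bff_j)$, using the vectors $\bff_j$ that belong to $\bc_i$. The oracle applies $\bu_i$. All earlier data are independent of the coordinate $\bu_i^T\bff_j$, which lies within $2\gamma$ of $s$. Thus \eqref{eq:vt} holds with $H/J=s^2+O(\gamma)$. For fixed $\gamma$ and $m\to\infty$, this phase has expected regret at least
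\begin{equation}\label{eq:learn}
d\,\big(s^2-O(\gamma)-o(1)\big)\ln m .
\end{equation}

\subsubsection{The waiting phase}
Put $\bff=s'\bc_{i+1}$, $v=\bu_i^T\bff$ and $v'=\bu_{i+1}^T\bff$. Then $|v-s|\le\gamma$ and $|v'-s'|\le\gamma$. Run $\mathcal S(\bff,v)$ in cells of $L$ snapshots, and call a cell \emph{sparse} if it contains at most $\chi\gamma^3L$ bursts. Stop after the first sparse cell or after $\lfloor m/(2L)\rfloor$ cells, whichever comes first. These data do not depend on $\bu_{i+1}$.

The oracle switches to $\bu_{i+1}$ at the start of the sparse cell, or at the end of the block if there is none. Its output is at most $2\gamma$ in magnitude on the background, and at most $s+2\gamma$ on bursts outside sparse cells. Bursts inside a sparse cell occur only in design (b), where they give at most $s'+\gamma$. For small $\gamma$, the oracle therefore has level $\sigma$, and all snapshots have norm at most one.

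Whether the source is still running is determined by the past, and $\bu_i$ minimizes its mean output power. The expected energy of any causal beamformer in this phase is thus at least that of $\bu_i$. The expected regret is accordingly at least the expected saving of $\bu_{i+1}$ over $\bu_i$ on the sparse cell.

A background snapshot saves $\gamma^2[(1-\gamma v)^2-(1-\gamma v')^2]=\gamma^3[2(s'-s)+O(\gamma)]$, and a burst loses $v'^2-v^2$. A sparse cell hence saves at least $GL$, where
\[
G=\gamma^3\big[2(s'-s)-\chi(s'^2-s^2)-O(\gamma)\big].
\]
The burst probability is at most $\bar q=\gamma^3/(s-\gamma)$. The method of types \cite{cover} gives $\Pr\{\mathrm{Bin}(L,\bar q)=j\}\ge(L+1)^{-1}e^{-L\,\mathrm{KL}(j/L\|\bar q)}$, where $\mathrm{KL}$ is binary relative entropy. Take $j=\lfloor\chi\gamma^3L\rfloor$. By monotonicity in the burst probability, a cell is sparse with probability at least $e^{-L(E+o(1))}$ as $L\to\infty$, where
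\[
E=\mathrm{KL}(\chi\gamma^3\|\bar q)=\gamma^3\big[\chi\ln(\chi s)-\chi+1/s+O(\gamma)\big]>0
\]
and $0\ln0=0$. Choose $L=\lfloor(1-\gamma)E^{-1}\ln m\rfloor$. Given $\bu_i$, the cells are independent, and each is sparse with probability at least $m^{-1+\gamma-o(1)}$. A sparse cell is therefore found with probability $1-o(1)$. The expected regret of the phase is at least
\begin{equation}\label{eq:wait}
(1-\gamma-o(1))\,(G/E)\ln m .
\end{equation}

In design (a), $G/E\to2s(1-s)$ as $\gamma\to0$. In design (b), with $x=s'/s>1$,
\[
\frac GE\ \longrightarrow\ \frac{(s'-s)^2}{x-1-\ln x}\ \ge\ \frac{2(s'-s)^2}{(x-1)^2}=2s^2 .
\]
The better design thus gives a limit of at least $\Gamma(s)$. Add $k+1$ copies of \eqref{eq:learn} and $k$ copies of \eqref{eq:wait}; none of the error terms depends on $k$. Since $\ln m\sim\ln(n/k)$, letting $m\to\infty$, then $\gamma\to0$, and then $s\uparrow\sigma$ proves Theorem~\ref{thm:exact}.

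\subsection{Finite Segments and Large Arrays}
Theorem~\ref{thm:exact} holds the array and the residual level fixed. The next result lets them vary with the record length. It also shows that the additive term of order $Ak$ in \eqref{eq:main} is necessary.

\begin{theorem}\label{thm:finite}
Let $d,k\ge1$, $m\ge\rho\ge2$ and $0<\sigma^2\le A/\rho$. Then $V(n,k,\sigma)$ lies between two positive absolute constants times
\[
k\Big[A+\sigma\sqrt A\,\ln m+\sigma^2d\,\ln\Big(1+\frac{\sqrt{Am}}{\sigma d}\Big)\Big].
\]
\end{theorem}

Here $A/\rho$ is the largest possible output power of the conventional beamformer.

\begin{IEEEproof}
Put $X=\sqrt m/\sigma$ and $B=\sigma^2d\ln(1+X/d)$. For the upper bound, use \eqref{eq:main} and \eqref{eq:det} with $\eps=1/2$ and $\lambda=\max\{1,\sigma^2\min(d,X)\}$. Then $\lambda\le1+B/\ln2$ and $1+m/(\lambda d)\le(1+X/d)^2$. Also $\Gamma(\sigma)\le2\sigma$ and $\ln(n/k)\le2\ln m$. These inequalities give the claim.

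For the lower bound it suffices to treat the three terms separately. For a unit vector $\be\perp\bnu$, let $(\alpha,\beta)$ denote the snapshot $\alpha\bnu+\beta\be$. Its output is $\alpha+\beta v$, where $v=\bw^T\be$. Its squared norm is $\rho\alpha^2+\beta^2$, which is at most one in every case below. All oracle vectors lie within distance $1/2$ of $\bnu/\rho$ in the distortionless hyperplane, and so belong to $\W$.

Let $j=\lceil k/2\rceil$. A binomial variable $Y$ has median at least $\lfloor\mathbb EY\rfloor$ \cite{kaas}. Hence $\mathbb EY\ge j$ implies $\mathbb E\min(Y,j)\ge j/2$.

\emph{First term.} Emit the burst $(0,1)$ with probability $q=1/(1+\rho)$, and otherwise $\rho^{-1/2}(\frac12,-1)$. Stop after $j$ bursts or at time $n$. The oracle uses $v=0$ on bursts and $v=\frac12$ on the other emitted snapshots. It has zero output and at most $2j-1\le k$ switches. While the source runs, a causal beamformer has mean power $q[v^2+(\frac12-v)^2]\ge q/8$. Its expected energy is thus at least one eighth of the expected number of bursts. Since $nq\ge j$, this gives $V\ge j/16\ge k/32$.

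\emph{Second term.} It is claimed that $V\ge k\sigma\ln m/256$. By the first bound, one may assume $\sigma\ln m\ge8$. Emit the burst $(\sigma/2,\frac12)$ with probability $2\sigma/(1+2\sigma)$, and otherwise $(\sigma/2,-\sigma)$. Since $\beta$ has mean zero, every weight vector has mean power at least $\sigma^2/4$.

Use cells of length $L=\lfloor\ln m/(8\sigma)\rfloor$, so that $1\le L\le(\ln m)^2/64\le m^{3/4}$. A cell has no burst with probability $(1+2\sigma)^{-L}\ge m^{-1/4}$. Among $\lfloor n/L\rfloor$ cells, the expected number without a burst is at least $(k+1)/2\ge j$. Stop after $j$ of them, or when the cells run out. The oracle uses $v=\frac12$ on those cells, with output zero, and $v=0$ on the others, with output $\sigma/2$. It switches at most $2j-1$ times. Hence $V\ge(j/2)L\sigma^2/4\ge k\sigma\ln m/256$.

\emph{Third term.} Since $B\le\sigma\sqrt m$, the first bound suffices unless $\sigma\sqrt m>1$. In that case $1\le X<m$. Put $r=\min(d,\lfloor X\rfloor)$, $\vartheta=\min(1,\sigma^2r)$ and $\delta^2=\vartheta/(4\sigma^2r)$.

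In each of $k+1$ blocks, use $r$ orthonormal directions $\be_l\perp\bnu$. Draw independent $v_l\in[-\delta,\delta]$ from the cosine-squared density. Along $\be_l$, emit $\lfloor m/r\rfloor\ge m/(2r)$ snapshots $(\pm\sigma/2,\frac12)$ whose signs have mean $v_l$. The oracle $\bnu/\rho-\sigma\sum_lv_l\be_l$ has level at most $\sigma$. Apply \eqref{eq:vt} with $\hat v=-\bw^T\be_l/\sigma$, $H=\sigma^2/4$ and $J=4/3$. The expected regret per block is at least
\[
\frac{3\sigma^2r}{16}\ln\Big(1+\frac{\vartheta X^2}{6\pi^2r^2}\Big)
\ge\frac{\sigma^2r}{320}\ln\Big(1+\frac{\vartheta X}r\Big)
\ge\frac{\sigma^2r\ln(1+X/r)-1}{320}
\ge\frac{B/3-1}{320}.
\]
The first step uses $X\ge r$, $6\pi^2<60$ and concavity. The second uses $\sigma^2r\ln(1/\vartheta)\le1$. The third uses that either $r=d$ or $X/2\le r\le X$. Together with $V\ge k/32$, this bounds $V$ below by an absolute constant times $kB$.
\end{IEEEproof}

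\section{Conclusion}
The regret of a switching beamformer involves three different powers. Recovering from a change costs a constant multiple of $A$. Learning the new weights costs the residual power $\sigma^2$ per degree of freedom, times $\ln(n/k)$. Not knowing when the change occurs costs $\Gamma(\sigma)\ln(n/k)$, and $\Gamma(\sigma)$ is close to $2\sigma\sqrt A$ under strong interference. Anchoring the blend of a transition diagram attains all three costs at once, with the exact leading constants for the last two.

These guarantees concern real-valued data and peak output levels, and no experiments are reported. The additive constant in \eqref{eq:main} is large and has not been optimized, and the joint update is more expensive than that of the USB. The exact constant for $d=1$ or $\rho<2$ is not determined here, although Theorem~\ref{thm:upper} still applies in those cases.

\begin{thebibliography}{99}
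\bibitem{capon} J. Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol.~57, 1969.
\bibitem{cox} H. Cox, R. Zeskind, and M. Owen, ``Robust adaptive beamforming,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~35, 1987.
\bibitem{usb} M. Mittal, R. M. Corey, J. R. Buck, and A. C. Singer, ``A switching beamformer for highly non-stationary environments,'' arXiv preprint, June 2026.
\bibitem{willems} F. M. J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{kozat} S. S. Kozat and A. C. Singer, ``Universal switching linear least squares prediction,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, 2007.
\bibitem{hs} E. Hazan and C. Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.
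\bibitem{zzs} Y.-J. Zhang, P. Zhao, and M. Sugiyama, ``Non-stationary online learning for curved losses: Improved dynamic regret via mixability,'' in \emph{Proc. ICML}, 2025.
\bibitem{li} Y. Li \emph{et al.}, ``Dimension-optimal dynamic regret in exp-concave online learning,'' arXiv:2610.20187, 2026.
\bibitem{assos} A. Assos, A. Brahmbhatt, and E. Hazan, ``Tracking a small set of experts in online convex optimization,'' arXiv:2610.20416, 2026.
\bibitem{wemm} E. Moroshko and K. Crammer, ``Weighted last-step min-max algorithm with improved sub-logarithmic regret,'' arXiv:1301.6058, 2013.
\bibitem{hw} M. Herbster and M. K. Warmuth, ``Tracking the best linear predictor,'' \emph{J. Mach. Learn. Res.}, vol.~1, 2001.
\bibitem{gafni} T. Gafni, G. Iyengar, and A. Zeevi, ``The cost of learning under multiple change points,'' arXiv:2602.11406, 2026.
\bibitem{merhav} N. Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
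\bibitem{sm} G. I. Shamir and N. Merhav, ``Low-complexity sequential lossless coding for piecewise-stationary memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{metagrad} T. van Erven and W. M. Koolen, ``MetaGrad: Multiple learning rates in online learning,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{variance} D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, ``A regret-variance trade-off in online learning,'' arXiv:2206.02656, 2022.
\bibitem{bcl} S. Bubeck, M. B. Cohen, and Y. Li, ``Sparsity, variance and curvature in multi-armed bandits,'' in \emph{Proc. ALT}, 2018.
\bibitem{vovk} V. Vovk, ``Competitive on-line statistics,'' \emph{Int. Stat. Rev.}, vol.~69, 2001.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006, Sec.~11.1.
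\bibitem{kaas} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Stat. Neerl.}, vol.~34, 1980.
\end{thebibliography}
\end{document}
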